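# The price of Kullback–Leibler support in Bayesian inference about a centre of symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior distribution of the centre of an unknown symmetric density when a fraction $\varepsilon$ of the data comes from a continuous, compactly supported contaminating density. The centre has a prior of full support, independent of the prior on the error density. Suppose that the latter prior is weakly consistent at every continuous symmetric density when the centre is known, and that its Kullback–Leibler support contains one positive continuous density $h$. We show that at every continuous symmetric density whose translates are $O(h)$, the breakdown point of the posterior is exactly $0.227\ldots$. If the Fisher information $I$ is finite, the maximum bias is asymptotic to $(2\varepsilon\log 2/I)^{1/2}$ as $\varepsilon\to0$. The same holds for the symmetrized Polya trees of Ghosal, Ghosh and Ramamoorthi with a symmetric base measure, when the translates of the true density have finite relative entropy. Consistency alone does not force this loss. We construct a prior on symmetric densities that is $L_1$-consistent at every continuous symmetric density when the centre is known. Combined with a bounded, positive, continuous prior density for the centre, it has at these densities no more than the maximum bias of the median for every $\varepsilon<1/2$, even if the added points are chosen by an adversary.

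*AMS subject classification:* Primary 62G20, 62F15; secondary 62G35.

*Key words:* Breakdown point, consistency, Jensen–Shannon divergence, Kullback–Leibler support, location parameter, maximum bias, Polya tree.

## 1. Introduction

Consider observations $X_i=\theta+e_i$ whose errors are independent with a common unknown symmetric distribution. Diaconis and Freedman (1986a, b) showed that under a symmetrized Dirichlet prior the posterior of $\theta$ imitates the M-estimator associated with the base measure, and can therefore be inconsistent. Ghosal, Ghosh and Ramamoorthi (1999) restored consistency by using symmetrized Polya trees that satisfy the Kullback–Leibler condition of Schwartz (1965), and they recommended that condition as a tool for semiparametric problems. They also raised the question of robustness, mainly with respect to the prior, and expected the parameters of the tree and its base measure to affect it. Later work weakened their condition on the parameters (Ghosal and van der Vaart, 2017, Chapter 7) and established efficiency for smoother priors (Chae, Kim and Kleijn, 2019).

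We ask how far such consistency theorems can be strengthened to tolerate gross errors in the data. The benchmark is the sample median. It has breakdown point $1/2$, and bias of order $\varepsilon$ when the error density is positive and continuous at zero. Theorems 5.1 and 5.2, with Corollary 3.1, give the following answer.

*Suppose that the prior on the error density is consistent at all continuous symmetric densities when $\theta$ is known, and satisfies Schwartz's condition at one positive continuous density $h$. Let the true density be continuous, with translates that are $O(h)$ and finite Fisher information $I$, and let the prior for $\theta$ have full support. Then, under continuous compactly supported contamination, the posterior of $\theta$ has breakdown point $0.227\ldots$ and maximum bias asymptotic to $(2\varepsilon\log2/I)^{1/2}$.*

The same conclusions hold for the Polya trees above under a finite entropy condition, so tuning the tree cannot change either constant. With standard normal errors and one per cent contamination, the maximum bias of the posterior is at least $0.118$. That of the median is $0.013$.

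It is natural to suspect that any prior flexible enough to learn the error density must behave in this way. Theorem 6.1 shows otherwise. It gives a prior on densities that is $L_1$-consistent at every continuous symmetric density when $\theta$ is known. For a regular prior on $\theta$, its maximum bias is at most that of the median, which is minimax for unimodal errors (Huber, 1964). No continuous density lies in its Kullback–Leibler support.

There are thus three desirable properties: consistency at all continuous symmetric densities, Schwartz's condition at one positive continuous density, and the robustness of the median. Any two can be had, by a Polya tree, by a point mass at the double exponential density, or by the prior of Theorem 6.1. No prior has all three.

That a misspecified posterior seeks a Kullback–Leibler projection is well known; see Berk (1966), Kleijn and van der Vaart (2006) and Ramamoorthi, Sriram and Martin (2015). Our Theorem 4.1 is a version of this principle, and the functional it produces is a relative of the Hellinger functional of Beran (1978). Breakdown points of posteriors based on modified parametric likelihoods were studied by Hooker and Vidyashankar (2014) and Marusic, Avella Medina and Rush (2025). Owhadi and Scovel (2017) used Schwartz's theorem to show instability under perturbations of the prior. Here the prior is fixed and nonparametric, and Bayes' rule is unmodified. To our knowledge, the two constants, their validity under a support condition at a single density, and the example are new. We do not consider rates of convergence.

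## 2. Bias and breakdown of the posterior

Let $\mathcal F^s$ be the set of densities on $\mathbb R$ that are symmetric about zero. The prior for $(\theta,f)$ is $\mu\times\mathbf P$, where $\mu$ charges every nonempty open set and $\mathbf P$ is a probability on $\mathcal F^s$. We use a version of the random density that is jointly measurable and even. Put

$$m_n(x_1,\ldots,x_n)=\int\prod_{i=1}^n f(x_i)\,\mathbf P(df).$$

With $X-\theta=(X_1-\theta,\ldots,X_n-\theta)$, the posterior of $\theta$ is

$$\Pi_n(A)=\frac{\int_A m_n(X-\theta)\,\mu(d\theta)}{\int m_n(X-\theta)\,\mu(d\theta)}.\tag{2.1}$$

All our assumptions on $\mu$ are invariant under translation, so we take the true centre to be zero.

Throughout, the true error density $f_0$ is symmetric and continuous almost everywhere, and $F_0$ is its distribution. We shall use the fact that a nonnegative, integrable, almost everywhere continuous function can be approximated in $L_1$ from below by continuous functions of compact support.

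Let $\mathcal G$ be the class of continuous densities with compact support. In the gross error model the observations are independent with density

$$p=(1-\varepsilon)f_0+\varepsilon g,\qquad g\in\mathcal G,\quad 0<\varepsilon<1.\tag{2.2}$$

**Definition 2.1.** The *maximum bias* $B(\varepsilon)$ at $f_0$ is the infimum of those $b>0$ for which $\Pi_n(|\theta|>b)\to0$ in probability for every $g\in\mathcal G$. It is infinite if there is no such $b$. The *breakdown point* is $\inf\{\varepsilon:B(\varepsilon)=\infty\}$.

The restriction to $\mathcal G$ means that our lower bounds do not rely on ties or on contamination that changes with $n$.

Write $K(f,q)=\int f\log(f/q)$. The *Kullback–Leibler support* of $\mathbf P$ consists of the densities $f$ satisfying Schwartz's condition, namely $\mathbf P\{q:K(f,q)<\delta\}>0$ for all $\delta>0$. Following Barron (1987), we also consider

$$D_n(f)=K(f^{\otimes n},m_n),\qquad \mathcal I(\mathbf P)=\{f:D_n(f)=o(n)\}.$$

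Jensen's inequality gives $D_n(f)\le n\delta-\log\mathbf P\{q:K(f,q)<\delta\}$. Hence $\mathcal I(\mathbf P)$ contains the Kullback–Leibler support. The sequence $D_n(f)$ is nondecreasing. Since the negative part of a log likelihood ratio has mean at most one,

$$\int f^{\otimes n}\,\big|\log(f^{\otimes n}/m_n)\big|\le D_n(f)+2.\tag{2.3}$$

We call $\mathbf P$ *consistent at $f$* if, when $\theta$ is known and the errors have density $f$, the posterior probability of each weak neighbourhood of $f$ tends to one in probability.

Finally, for any density $p$ let

$$p^*_\theta(x)=\tfrac12\{p(\theta+x)+p(\theta-x)\}.$$

**Definition 2.2.** The prior $\mathbf P$ satisfies *condition* (S) at $f_0$ if $p^*_\theta\in\mathcal I(\mathbf P)$ for every $\theta$ and every $p$ of the form (2.2).

## 3. Priors with Kullback–Leibler support

Condition (S) involves many densities. The next theorem shows that a consistent prior can inherit it from just one. The idea is to add observations to a sample from $f$ until it becomes a sample from $h$. Consistency prevents the added observations from reducing $D_n$ appreciably.

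**Theorem 3.1.** *Let $h\in\mathcal I(\mathbf P)$ be positive and continuous, and let $f$ be a continuous density with $f/h$ bounded. If $\mathbf P$ is consistent at $(1-t)f+th$ for every $0<t<1$, then $f\in\mathcal I(\mathbf P)$.*

*Proof.* Choose $C\ge2$ with $f\le Ch/2$. Then $q=(Ch-f)/(C-1)$ is a continuous density with $h/2\le q\le2h$. For $1\le s\le C$ put

$$\nu_s=f+(s-1)q,\qquad h_s=\nu_s/s.$$

The densities $h_s$ run along the segment from $h_1=f$ to $h_C=h$, and $\nu_s\le Ch$.

Fix $\lambda>0$, let $N$ be Poisson with mean $\lambda s$, and define $G(s)=E\,D_N(h_s)$. Let $\ell_n=\log(h^{\otimes n}/m_n)$, with $\ell_0=0$. Since $D_n(h_s)=nK(h_s,h)+\int\ell_nh_s^{\otimes n}$,

$$G(s)=\lambda\int\nu_s\log\frac{h_s}{h}+e^{-\lambda s}\sum_{n\ge0}\frac{\lambda^n}{n!}\int\ell_n\,\nu_s^{\otimes n}.\tag{3.1}$$

The first term is continuous on $[1,C]$. For $s>1$ it has derivative $\lambda\int q\log(h_s/h)$, because $\nu_s/h$ is bounded above and away from zero, locally uniformly in $s>1$.

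The integral in the $n$th summand is a polynomial in $s$. By permutation symmetry its derivative is $n\int\ell_n\,(\nu_s^{\otimes(n-1)}\otimes q)$. By (2.3), the polynomial and its derivative are at most $nC^n\{D_n(h)+2\}$ in absolute value. Also $D_n(h)$ is finite for all $n$ and is $O(n)$. So the series may be differentiated term by term.

Let $\hat f_n(y)=m_{n+1}(x,y)/m_n(x)$ be the posterior mean density given $x=(x_1,\ldots,x_n)$. Then $\ell_{n+1}(x,y)-\ell_n(x)=\log\{h(y)/\hat f_n(y)\}$. Differentiating (3.1) and applying Jensen's inequality, we obtain

$$G'(s)=\lambda\,E\int q\log\frac{h_s}{\hat f_N}\ \ge\ -\lambda\,E\log^+\!\int\frac{q}{h_s}\,\hat f_N,\tag{3.2}$$

where $\hat f_N$ is computed from $N$ observations with density $h_s$.

For $s>1$ the function $q/h_s$ is continuous and bounded by $s/(s-1)$. By consistency, $\int(q/h_s)\hat f_N\to\int q=1$ in probability as $\lambda\to\infty$. The last expectation in (3.2) therefore tends to zero for each $s\in(1,C)$. It is bounded by the integrable function $\log\{s/(s-1)\}$, so dominated convergence gives

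$$G(1)\le G(C)+o(\lambda).$$

Here $G(C)=o(\lambda)$, because $h\in\mathcal I(\mathbf P)$. With $\lambda=2n$ and $s=1$, monotonicity gives $G(1)\ge D_n(f)P(N\ge n)$, and $P(N\geq n)\to1$. Hence $D_n(f)=o(n)$. □

**Corollary 3.1.** *Condition* (S) *holds at $f_0$ in each of the following cases.*

(i) *$\mathbf P$ is consistent at every continuous symmetric density, its Kullback–Leibler support contains a positive continuous density $h$, and $f_0$ is continuous with $\sup_x f_0(x-\theta)/h(x)<\infty$ for every $\theta$.*

(ii) *For some positive continuous $\alpha\in\mathcal F^s$, the Kullback–Leibler support contains every $f\in\mathcal F^s$ with $K(f,\alpha)<\infty$, and $K(f_0(\cdot-\theta),\alpha)<\infty$ for every $\theta$.*

*Proof.* The density $p^*_\theta$ is a mixture of $f_0(\cdot+\theta)$, $f_0(\cdot-\theta)$ and a member of $\mathcal G$. In case (i), apply Theorem 3.1. In case (ii), convexity gives $K(p^*_\theta,\alpha)<\infty$. □

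**Remark 3.1.** In case (i), every continuous $f_0$ with compact support qualifies, whatever $h$ may be. Case (ii) covers both symmetrizations of a Polya tree with symmetric base density $\alpha$ and level parameters satisfying $\sum r_m^{-1/2}<\infty$, by Theorem 3.1 and Lemma 4.1 of Ghosal, Ghosh and Ramamoorthi (1999). For example, $f_0$ may be normal and $\alpha$ normal or Cauchy.

**Remark 3.2.** If $\mathbf P$ satisfies (S), so does $\delta\mathbf P+(1-\delta)\mathbf Q$ for every prior $\mathbf Q$ on $\mathcal F^s$ and every $\delta\in(0,1)$, since $D_n$ increases by at most $\log(1/\delta)$. Mixing with a more robust prior therefore does not avoid the bounds below.

## 4. Symmetrization and the limit of the posterior

For a density $p$ define

$$J_\theta(p)=K\big(p(\theta+\cdot),\,p^*_\theta\big).$$

This is the Jensen–Shannon divergence between $p$ and its reflection about $\theta$. For symmetric $p$ it appears as the first term of the decomposition (5.4) in Ghosal, Ghosh and Ramamoorthi (1999).

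Let $H(t)=-t\log t-(1-t)\log(1-t)$, and let $I(f)=4\int\{(\sqrt f)'\}^2$ be the Fisher information. Let $\mathcal U$ be the class of odd measurable functions $u$ with $\sup|u|<1$. A step function will always have finitely many jumps. The following facts are proved in the appendix.

**Lemma 4.1.**

(a) *We have*
$$J_\theta(p)=\sup_{u\in\mathcal U}\int p(x)\log\{1+u(x-\theta)\}\,dx,\tag{4.1}$$
*and the supremum may be restricted to step functions.*

(b) *$J_\theta(p)$ lies in $[0,\log2]$, is convex in $p$, and is continuous in $\theta$.*

(c) *$J_\theta(p)\ge\log2-H\big(\int_\theta^\infty p\big)$.*

(d) *If $f\in\mathcal F^s$, then $J_t\big((1-\varepsilon)f+\varepsilon f(\cdot-2t)\big)\le\log2-H(\varepsilon)$. If also $I(f)<\infty$, then $J_t(f)\le I(f)t^2/2$.*

**Theorem 4.1.** *Let the observations be independent with density $p$, and suppose that $p^*_\theta\in\mathcal I(\mathbf P)$ for every $\theta$. If $A$ is a Borel set with $\inf_{\theta\in A}J_\theta(p)>\inf_{\theta\in\mathbb R}J_\theta(p)$, then $\Pi_n(A)\to0$ in probability.*

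*Proof.* Put $j=\inf_\theta J_\theta(p)$. We may assume that $A$ is the closed set $\{\theta:J_\theta(p)\ge j+4\delta\}$, where $\delta>0$ and $j+4\delta\le\log2$.

We first bound the numerator of (2.1). For each $\theta\in A$, some step function $u$ makes the integral in (4.1) exceed $j+3\delta$, and the same $u$ works in a neighbourhood of $\theta$. For all large $|\theta|$, one of the functions $\pm a\,\mathrm{sign}$ works if $a$ is close to one. By compactness there are a finite Borel partition $A_1,\ldots,A_r$ of $A$ and step functions $u_1,\ldots,u_r\in\mathcal U$ such that $u_l$ works throughout $A_l$. By the Glivenko–Cantelli theorem, with probability tending to one,

$$\prod_{i=1}^n\{1+u_l(X_i-\theta)\}\ge e^{n(j+2\delta)}\qquad\text{for all }\theta\in A_l,\ l\le r.$$

For every $f\in\mathcal F^s$ the function $f(1+u_l)$ is a density; this is the skewing device of Azzalini (1985). Consequently

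$$Q_n(x)=\sum_{l=1}^r\int_{A_l}m_n(x-\theta)\prod_{i=1}^n\{1+u_l(x_i-\theta)\}\,\mu(d\theta)$$

has integral at most one over $\mathbb R^n$. By Markov's inequality, $Q_n(X)\le n\,p^{\otimes n}(X)$ with probability at least $1-1/n$. So, with probability tending to one, the numerator is at most $ne^{-n(j+2\delta)}p^{\otimes n}(X)$.

For the denominator, fix $\theta$ and write

$$\log\frac{p^{\otimes n}(X)}{m_n(X-\theta)}=\sum_{i=1}^n\log\frac{p(X_i)}{p^*_\theta(X_i-\theta)}+\log\frac{(p^*_\theta)^{\otimes n}(X-\theta)}{m_n(X-\theta)}.$$

The first term is $nJ_\theta(p)+o_P(n)$. The second depends only on the values $|X_i-\theta|$, whose joint law is the same as if the $X_i-\theta$ had density $p^*_\theta$. By (2.3) it is $o_P(n)$.

The set $V=\{\theta:J_\theta(p)<j+\delta\}$ is open and nonempty, so $\mu(V)>0$. For each $\theta\in V$ we have shown that $m_n(X-\theta)\ge e^{-n(j+\delta)}p^{\otimes n}(X)$ with probability tending to one. By Fubini's theorem, the $\mu$-measure of the part of $V$ where this fails tends to zero in mean. Hence, with probability tending to one, the denominator is at least $\frac12\mu(V)e^{-n(j+\delta)}p^{\otimes n}(X)$. The two bounds give the result. □

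## 5. Location parameter under gross errors

Convexity gives, for every density of the form (2.2),

$$J_0(p)\le\varepsilon\log2.\tag{5.1}$$

A narrow bump of mass $\varepsilon$ contributes almost $\varepsilon\log 2$ to $J_\theta$ unless $\theta$ is close to the bump. Moving $\theta$ from $0$ to $t$ costs the good observations only $O(t^2)$. This is the source of the square root in the next theorem.

**Theorem 5.1.** *Suppose that* (S) *holds at $f_0$.*

(a) *If $(1-\varepsilon)J_t(f_0)<\varepsilon\log2$, then for every $\eta>0$ there is a $g\in\mathcal G$ under which $\Pi_n(|\theta-t|>\eta)\to0$ in probability.*

(b) *If $I=I(f_0)<\infty$, then for all $0<\varepsilon<1$*
$$B(\varepsilon)\ge\left\{\frac{2\varepsilon\log2}{(1-\varepsilon)I}\right\}^{1/2},\tag{5.2}$$
*and the ratio of the two sides tends to one as $\varepsilon\to0$.*

*Proof.* (a) Take $g\in\mathcal G$ symmetric about $t$ and supported in $E=[t-\delta,t+\delta]$, where $\delta<\eta$. By convexity, $J_t(p)\le(1-\varepsilon)J_t(f_0)$.

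If $|\theta-t|>\eta$, then $E$ is disjoint from its reflection $2\theta-E$. In (4.1), let $u(x-\theta)$ equal $a$ on $E$, $-a$ on $2\theta-E$, and zero elsewhere. This gives

$$J_\theta(p)\ge\varepsilon\log(1+a)+\omega(\delta)\log(1-a),$$

where $\omega(\delta)$ is the largest $F_0$-probability of an interval of length $2\delta$. Choose $a$ close to one and then $\delta$ small. The right side then exceeds $(1-\varepsilon)J_t(f_0)$, and Theorem 4.1 applies.

(b) Inequality (5.2) follows from (a) and Lemma 4.1(d).

For the matching upper bound, fix $c>(2\log2/I)^{1/2}$. By (5.1) and Theorem 4.1, it suffices to show that for small $\varepsilon$ and every $g$,

$$\inf_{|\theta|>c\sqrt\varepsilon}J_\theta(p)>\varepsilon\log2.\tag{5.3}$$

Let $s_0=-f_0'/f_0$. For a smooth odd function $s$ with compact support, integration by parts gives

$$\kappa:=\int f_0\,(s'-\tfrac12s^2)=\tfrac12I-\tfrac12\int f_0\,(s-s_0)^2 .$$

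So we can choose $s$ with $\kappa c^2>\log2$.

Use $u=-\theta s$ in (4.1). Since $\int f_0s=0$, Taylor expansion gives constants $M$ and $\theta_1>0$, independent of $\varepsilon$ and $g$, such that

$$J_\theta(p)\ge\kappa\theta^2-M|\theta|^3-M\varepsilon|\theta|,\qquad|\theta|\le\theta_1.$$

Decrease $\theta_1$ so that $(\kappa-M\theta_1)c^2>\log2$. For small $\varepsilon$ and $c\sqrt\varepsilon<|\theta|\le\theta_1$, it follows that

$$J_\theta(p)\ge c^2\varepsilon\,(\kappa-M\theta_1-M\sqrt\varepsilon/c)>\varepsilon\log2 .$$

For $|\theta|>\theta_1$, Pinsker's inequality gives

$$\{8J_\theta(p)\}^{1/2}\ge\|p(\theta+\cdot)-p(\theta-\cdot)\|_1\ge(1-\varepsilon)\|f_0(\cdot+2\theta)-f_0\|_1-2\varepsilon .$$

The last norm is continuous in $\theta$, is positive for $\theta\ne0$, and tends to $2$ at infinity. It is therefore bounded away from zero on $|\theta|>\theta_1$. This proves (5.3). □

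The function $H(\varepsilon)-(1-\varepsilon)\log2$ is strictly concave, negative at $0$, positive at $1/2$ and zero at $1$. It has a single root in $(0,1)$, namely

$$\varepsilon_0=0.22709\ldots$$

**Theorem 5.2.** *Suppose that* (S) *holds at $f_0$. If $\varepsilon<\varepsilon_0$, then $B(\varepsilon)<\infty$. If $\varepsilon>\varepsilon_0$, then for every $b$ there is a $g\in\mathcal G$ under which $\Pi_n(|\theta|\le b)\to0$ in probability. The breakdown point is therefore $\varepsilon_0$.*

*Proof.* Let $\varepsilon<\varepsilon_0$. Choose $b$ so large that $\tau=\varepsilon+1-F_0(b)$ satisfies $\tau<1/2$ and $\log2-H(\tau)>\varepsilon\log2$. If $|\theta|>b$, one of the two half-lines ending at $\theta$ has $p$-probability at most $\tau$. Lemma 4.1(c) gives $J_\theta(p)\ge\log2-H(\tau)$. By (5.1) and Theorem 4.1, $B(\varepsilon)\le b$.

Now let $\varepsilon>\varepsilon_0$. Write $f_0=(1-\gamma)f_1+\gamma f_2$, where $f_1\in\mathcal G$ is symmetric, $f_2$ is a density, and $\gamma$ is so small that

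$$\beta:=\log2-H(\varepsilon)+\gamma\log2<\varepsilon\log2 .$$

Take $g=f_1(\cdot-2t)$. Then

$$p=(1-\gamma)\{(1-\varepsilon)f_1+\varepsilon g\}+\gamma\{(1-\varepsilon)f_2+\varepsilon g\},$$

so Lemma 4.1(b) and (d) give $J_t(p)\le\beta$.

For $|\theta|\le b$ and large $t$, the choice $u(x)=a\,\mathrm{sign}(x)1\{|x|>t\}$ in (4.1) gives

$$J_\theta(p)\ge\varepsilon\log(1+a)+F_0(b-t)\log(1-a).$$

The right side exceeds $\beta$ if we take $a$ close to one and then $t$ large. Theorem 4.1 completes the proof. □

**Remark 5.1.** The contamination in the last proof is a distant copy of the error distribution, up to truncation. Once the copy holds more than a fraction $\varepsilon_0$ of the data, a centre midway between the two groups fits better than the true centre, although the groups have very unequal sizes.

## 6. A consistent prior with the bias of the median

Fix $c\ge0$. Let $\rho(x)=(x^2+c^2)^{1/2}-c$ and $\chi=\rho'$, with $\chi=\mathrm{sign}$ when $c=0$. Put

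$$b_c(\varepsilon)=\inf\Big\{b>0:(1-\varepsilon)\int\chi(b-x)f_0(x)\,dx>\varepsilon\Big\}.$$

This is the maximum bias of the M-estimator with loss $\rho$, and it is finite for all $\varepsilon<1/2$. For $c>0$ it is $O(\varepsilon)$ as $\varepsilon\to0$, because the integral vanishes at $b=0$ and has a positive derivative there. For $c=0$ it is the maximum bias of the median,

$$b_0(\varepsilon)=\inf\{b:(1-\varepsilon)F_0(b)>1/2\}.$$

When $f_0$ is unimodal, no translation equivariant estimator has a smaller maximum bias under arbitrary contamination (Huber, 1964).

**Theorem 6.1.** *For each $c\ge0$ there is a prior $\mathbf P_c$ on $\mathcal F^s$ with the following properties. Let $\mu$ have a bounded, positive, continuous density. Let $f_0$ be any symmetric, almost everywhere continuous density, and let $Y_1,Y_2,\ldots$ be independent with density $f_0$.*

(a) *Let $0\le\varepsilon<1/2$ and $b>b_c(\varepsilon)$. Suppose that the sample consists of $Y_1,\ldots,Y_{n'}$, where $n'=\lceil(1-\varepsilon)n\rceil$, and $n-n'$ added points. Then almost surely $\Pi_n(|\theta|>b)\to0$, uniformly over all values of the added points. In particular, $B(\varepsilon)\le b_c(\varepsilon)$ for $0<\varepsilon<1/2$.*

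(b) *Suppose that there are no added points. If $\theta$ is known, the posterior of $f$ is almost surely consistent in $L_1$. If $\theta$ is unknown, the joint posterior is almost surely consistent for the distance $|\theta|+\|f-f_0\|_1$, provided that $c>0$ or that $F_0$ has a unique median.*

The prior is a mixture of random histograms into which narrow, deep notches have been cut. The notches are negligible in $L_1$, but they lower the log likelihood by an amount of order $n\log n$. Their depths are modulated by $\rho$. The modulation contributes more to the log likelihood than the fit of the histogram does, and so it decides where $\theta$ goes.

**Construction.** For $j\ge3$, let $v_j(x)=2^j$ if $x$ is within $4^{-j}/2$ of the lattice $2^{-j}\mathbb Z$, and let $v_j(x)=0$ otherwise. This function is even, has period $2^{-j}$ and mean one, and is nonzero on a fraction $2^{-j}$ of each period. For $k\ge3$ and $\phi\in[0,1)$ define

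$$S_{k,\phi}(x)=\frac12\sum_{j\ge k}\{v_j(x-\phi)+v_j(x+\phi)\},\qquad \psi_k(x)=1+\frac{\min\{\rho(x),k\}}{k^2},$$

$$\alpha_{k,\phi}(x)=\exp\{-\rho(x)-\psi_k(x)S_{k,\phi}(x)\},$$

with $e^{-\infty}=0$. The function $S_{k,\phi}$ is even, has period $2^{-k}$, and is nonzero on a fraction at most $2^{2-k}\le1/2$ of each period.

Partition the line into the cells $C_l=\{(l-1)2^{-k}\le|x|<l2^{-k}\}$, $1\le l\le k2^k$, and a last cell $\{|x|\ge k\}$. There are $N_k\le4^k$ cells. Since $|x|-c\le\rho(x)\le|x|$, the numbers $Z_l=\int_{C_l}\alpha_{k,\phi}$ satisfy

$$2^{-k}e^{-k-1}\le Z_l\le2e^c.\tag{6.1}$$

To draw $f$ from $\mathbf P_c$, choose $k\ge3$ with probability $w_k\propto\exp(-e^{k^4})$. Then choose, independently, $\phi$ uniformly on $[0,1)$ and $(\pi_1,\ldots,\pi_{N_k})$ uniformly on the simplex. Set

$$f=\sum_l\pi_lq_l,\qquad q_l=1_{C_l}\,\alpha_{k,\phi}/Z_l .$$

**The likelihood.** Given $(k,\phi,\theta)$, let $W$ be the measure $\sum_iS_{k,\phi}(X_i-\theta)\delta_{X_i}$, and let $|W|$ be its total mass. After integrating out $\pi$, the likelihood is

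$$L(k,\phi,\theta)=R\exp\Big\{-\sum_i\rho(X_i-\theta)-\int\psi_k(x-\theta)\,W(dx)\Big\}.\tag{6.2}$$

Here $R=E\prod_i(\pi_{l(i)}/Z_{l(i)})$, and $l(i)$ is the index of the cell containing $X_i-\theta$. We have $E\log\pi_1=-\sum_{l<N_k}1/l\ge-1-k\log4$. Jensen's inequality and (6.1) therefore give, for any data,

$$|\log R|\le Akn,\qquad A=3+c.\tag{6.3}$$

Put $\Lambda=n\log_2n$ and $k_n=(2\log n)^{1/4}$. The next lemma is a uniform analogue of the weak law for the St Petersburg game (Feller, 1968, Chapter X). Its proof is in the appendix.

**Lemma 6.1.**

(a) *Let $0<\eta<1$. For all $n$ beyond a bound depending only on $\eta$, and for all $k$, $\theta$ and data, the set $\{\phi:|W|\le(1+\eta)\Lambda\}$ has Lebesgue measure at least $\eta/4$.*

(b) *Let $u\ge0$ be bounded and almost everywhere continuous. For samples as in Theorem* 6.1(a), *almost surely*
$$\liminf_{n\to\infty}\ \inf\ \frac1\Lambda\int u\,dW\ \ge\ (1-\varepsilon)\int uf_0,$$
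*where the infimum is over $k\le k_n$, $\phi$, $\theta$ and the added points.*

*Proof of Theorem 6.1.* The estimates in the first two steps hold almost surely for large $n$, uniformly in $\theta$ and in the added points.

*Step 1: the conditional posterior given $\theta$.* Fix $0<\eta<1$ and an integer $k_1\ge3$, and let

$$\Gamma_\theta=\{(k,\phi):k_1\le k\le k_n,\ |W|\le(1+4\eta)\Lambda\}.$$

We show that the conditional posterior probability of $\Gamma_\theta$ given $\theta$ tends to one uniformly. This conditional posterior is proportional to $w_kL(k,\phi,\theta)\,d\phi$. We cancel the common factor $\exp\{-\sum\rho(X_i-\theta)\}$.

Take a fixed $k_0\ge\max(3,1/\eta)$, so that $\psi_{k_0}\le1+\eta$. By Lemma 6.1(a) and (6.3), the normalizing constant is at least

$$w_{k_0}(\eta/4)\exp\{-Ak_0n-(1+\eta)^2\Lambda\}\ge\exp\{-(1+3\eta)\Lambda-O(n)\}.\tag{6.4}$$

If $k>k_n$, then $n<e^{k^4/2}$, so $Akn\le e^{k^4}/2$ for large $n$. These levels contribute at most $\sum_{k>k_n}w_ke^{Akn}=O(e^{-n^2/2})$. The pairs with $k\le k_n$ and $|W|>(1+4\eta)\Lambda$ contribute at most $\exp\{Ak_nn-(1+4\eta)\Lambda\}$. Both amounts are negligible compared with (6.4).

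It remains to exclude each fixed $k<k_1$. We have $S_{k,\phi}\ge S_{k+1,\phi}$ and

$$\psi_k-\psi_{k+1}\ge(\psi_k-1)/(k+1).$$

Choose two disjoint compact intervals of positive $F_0$-probability. Every $\theta$ is at least a fixed positive distance from one of them. On that interval $(\psi_k-\psi_{k+1})(x-\theta)$ is bounded below by a positive constant. Apply Lemma 6.1(b) at level $k+1$ to the indicators of the two intervals. By (6.2) and (6.3), there is a $\delta_k>0$ such that for all $\phi$ and $\theta$

$$L(k,\phi,\theta)\le e^{O(n)-\delta_k\Lambda}\,L(k+1,\phi,\theta).$$

The conditional posterior probability of level $k$ therefore tends to zero.

*Step 2: proof of* (a). By the definition of $b_c(\varepsilon)$, there is a $b'\in(0,b)$ with $(1-\varepsilon)\int\{1+\chi(b'-x)\}f_0(x)\,dx>1$. Choose $T\ge\max(b,1)$ and $\gamma>0$ so that the function

$$u(x)=\{1+\chi(b'-x)\}\,1\{|x|\le T\}$$

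satisfies $(1-\varepsilon)\int uf_0>1+3\gamma$. Put $d=\min\{1,(b-b')/2\}$. In Step 1, take $\eta$ and $k_1$ so that

$$(1+\gamma)(1+4\eta)\le1+2\gamma,\qquad 2^{-k_1}\le d,\qquad k_1\ge3T,\qquad \frac{k_1}{k_1-2T}\le1+\gamma .$$

Lemma 6.1(b) gives

$$\int(u-1-\gamma)\,dW\ge\gamma\Lambda\qquad\text{on }\Gamma_\theta.\tag{6.5}$$

Since $\chi(b'-x)\ge u(x)-1$ and $u\ge0$, the strong law gives

$$\sum_i\chi(b'-X_i)\ge\gamma n.\tag{6.6}$$

Let $\theta>b$ and $(k,\phi)\in\Gamma_\theta$. Let $\theta'$ be the point of $[b',b'+2^{-k})$ congruent to $\theta$ modulo $2^{-k}$. By periodicity, the measure $W$ is exactly the same at $\theta$ and at $\theta'$. Put $\Delta=\theta-\theta'$ and $\bar\Delta=\min(\Delta,k-2T)$. Both are at least $d$. We claim that for all $x$

$$k^2\{\psi_k(x-\theta)-\psi_k(x-\theta')\}\ge\bar\Delta\,\{u(x)-1-\gamma\}.\tag{6.7}$$

For $|x|>T$, the left side is at least $-\min(\Delta,k)\ge-(1+\gamma)\bar\Delta$, as required.

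For $|x|\le T$ we have $|\theta'+\bar\Delta-x|\le k$. Moreover, either $\bar\Delta=\Delta$ or $0\le\theta'+\bar\Delta-x\le\theta-x$. In both cases $\min\{\rho(\theta-x),k\}\ge\rho(\theta'+\bar\Delta-x)$. By convexity, the left side of (6.7) is then at least

$$\rho(\theta'+\bar\Delta-x)-\rho(\theta'-x)\ge\bar\Delta\,\chi(b'-x)=\bar\Delta\,\{u(x)-1\}.$$

This proves the claim.

Convexity and (6.6) also give $\sum_i\{\rho(X_i-\theta)-\rho(X_i-\theta')\}\ge\gamma n\Delta$. Combining this with (6.2), (6.3), (6.5) and (6.7), we obtain

$$\log\frac{L(k,\phi,\theta)}{L(k,\phi,\theta')}\le2Akn-\gamma n\Delta-\frac{d\gamma\Lambda}{k^2}\le-n-\Delta$$

for large $n$, because $k_n^3=o(\log n)$.

The sum of $e^{-\Delta}$ over the positive multiples $\Delta$ of $2^{-k}$ is at most $2^k$. Writing $\mu'$ for the density of $\mu$, we get for each $(k,\phi)$

$$\int_{\theta>b}1\{(k,\phi)\in\Gamma_\theta\}\,L(k,\phi,\theta)\,\mu(d\theta)\le 2^{k_n}e^{-n}\,\frac{\sup\mu'}{\inf_{[0,b]}\mu'}\int L(k,\phi,\theta)\,\mu(d\theta).$$

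Integrate over the prior of $(k,\phi)$ and use Step 1. It follows that $\Pi_n(\theta>b)\to0$ uniformly in the added points. The half-line $\theta<-b$ is treated by reflection.

If $b>b_c(\varepsilon)$, then also $b>b_c(\varepsilon')$ for some $\varepsilon'\in(\varepsilon,1/2)$. Under (2.2), the number of contaminated observations is at most $\varepsilon'n$ with probability tending to one. Hence $B(\varepsilon)\le b_c(\varepsilon)$.

*Step 3: proof of* (b). We have

$$\|f-f_0\|_1\le\sum_l|\pi_l-F_0(C_l)|+\Big\|\sum_lF_0(C_l)q_l-f_0\Big\|_1.\tag{6.8}$$

On a bounded cell, $\rho$ varies by at most $2^{-k}$, and $S_{k,\phi}$ vanishes outside a fraction $2^{2-k}$ of the cell. So $q_l$ is at most $1+O(2^{-k})$ times the uniform density on $C_l$, and is within $O(2^{-k})$ of it in $L_1$. The density $f_0$ is symmetric, its dyadic histograms converge to it in $L_1$, and the probability of the last cell tends to zero. Thus the second term in (6.8) tends to zero as $k\to\infty$, uniformly in $\phi$.

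Given $(k,\phi,\theta)$, the posterior of $\pi$ is Dirichlet with parameters $1+n_l$, where $n_l$ counts the observations in $\theta+C_l$. Each coordinate has mean $(1+n_l)/(n+N_k)$ and variance at most $1/n$. With $F_n$ the empirical distribution function, the conditional posterior mean of the first term in (6.8) is therefore at most

$$3N_kn^{-1/2}+4N_k\|F_n-F_0\|_\infty+\|f_0(\cdot+\theta)-f_0\|_1 .$$

For $k\le k_n$ we have $N_k=n^{o(1)}$, while $\|F_n-F_0\|_\infty=O\{(\log n/n)^{1/2}\}$ almost surely. So the first two terms vanish uniformly in $k\le k_n$.

Step 1, with $k_1$ arbitrarily large, now proves consistency when $\theta=0$ is known. If $c>0$ or the median is unique, then $b_c(0)=0$. In that case (a) shows that the posterior of $\theta$ concentrates at zero, which disposes of the third term when $\theta$ is unknown. □

**Remark 6.1.** The integral of $S_{k,\phi}$ over every interval is infinite. Hence $K(f_0,f)=\infty$ for every almost everywhere continuous $f_0$ and every $f$ in the construction. Some failure of this kind is necessary. By Corollary 3.1(i) and Theorem 5.2, no prior with the properties in Theorem 6.1 can have a positive continuous density in its Kullback–Leibler support.

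**Remark 6.2.** In Theorem 6.1(a), the added points may depend on the good observations in any way, but good observations may not be deleted. The prior is meant to show what Bayes' rule can achieve, and we make no claim about its behaviour in samples of moderate size.

## Appendix

*Proof of Lemma 4.1.* Write $p(\theta+x)=p^*_\theta(x)\{1+u_0(x)\}$, where $u_0$ is odd and $|u_0|\le1$. By symmetry,

$$J_\theta(p)=\int p^*_\theta\,\varphi(u_0),\qquad\varphi(u)=\tfrac12\{(1+u)\log(1+u)+(1-u)\log(1-u)\}.\tag{A.1}$$

The function $\varphi$ is even and increases from $0$ to $\log2$ on $[0,1]$.

(a) For $u\in\mathcal U$, the function $p^*_\theta(1+u)$ is a density. The difference between $J_\theta(p)$ and the integral in (4.1) equals $K(p(\theta+\cdot),p^*_\theta(1+u))\ge0$.

Conversely, for $0<a<1$, concavity gives $\log(1+au_0)\ge a\log(1+u_0)$. So the integral at $u=au_0$ is at least $aJ_\theta(p)$. Approximate $au_0$ in $L_1(p^*_\theta)$ by odd step functions bounded by $a$. The integrals converge, because $p(\theta+\cdot)\le2p^*_\theta$ and the logarithm is Lipschitz on $[1-a,1+a]$.

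(b) The bounds follow from (A.1), and convexity follows from (a). The integrand in (A.1) is a continuous function of the pair $(p(\theta+x),p(\theta-x))$, and is bounded by $p^*_\theta(x)\log2$. Continuity in $\theta$ follows from the $L_1$-continuity of translation and the generalized dominated convergence theorem.

(c) Take $u=a\,\mathrm{sign}$ in (4.1) and take the supremum over $-1<a<1$.

(d) For the mixture, at $\theta=t$ we have

$$u_0(x)=(1-2\varepsilon)\,\frac{f(x+t)-f(x-t)}{f(x+t)+f(x-t)}.$$

Hence (A.1) is at most $\varphi(1-2\varepsilon)=\log2-H(\varepsilon)$.

Next, $\varphi(u)\le1-(1-u^2)^{1/2}$. Indeed, both sides vanish with their first derivatives at zero, and their second derivatives are $(1-u^2)^{-1}$ and $(1-u^2)^{-3/2}$. Therefore

$$J_t(f)\le\frac12\int\Big\{\sqrt{f(x+t)}-\sqrt{f(x-t)}\Big\}^2dx\le2t^2\int\{(\sqrt f)'\}^2=\frac{I(f)t^2}{2}.\qquad\square$$

*Proof of Lemma 6.1.* (a) Regard $\phi$ as uniform on $[0,1)$. For every $y$, the variable $v_j(y\pm\phi)$ has mean one and is nonzero with probability $2^{-j}$. Let $j_n=\lceil(1+\eta/4)\log_2n\rceil$.

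The probability that some term of $|W|$ with $j>j_n$ is nonzero is at most $2n2^{-j_n}\le2n^{-\eta/4}$. The sum of the remaining terms has mean at most $nj_n$. By Markov's inequality, it exceeds $(1+\eta)\Lambda$ with probability at most

$$\frac{1+\eta/4}{1+\eta}+o(1)\le1-\frac{3\eta}8+o(1).$$

These bounds do not involve $k$, $\theta$ or the data, and (a) follows.

(b) We may assume that $u\le1$ and $\bar u=\int uf_0>0$. Fix $0<\eta<1$ and an integer $M\ge1/\eta$. For each $j$, partition the line into the periodic sets

$$E_{j,r}=\big[\,r4^{-j}/M,\ (r+1)4^{-j}/M\,\big)+2^{-j}\mathbb Z,\qquad0\le r<M2^j .$$

If $s$ is continuous with compact support, then $M2^j\int_{E_{j,r}}s\to\int s$ as $j\to\infty$, uniformly in $r$. Approximating $uf_0$ from below by such a function, we find $j_0$ such that

$$\int_{E_{j,r}}uf_0\ge\frac{(1-\eta)\bar u}{M2^j}\qquad\text{for all }j\ge j_0\text{ and all }r.$$

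Let $j_0\le j\le(1-\eta)\log_2m$. By Chernoff's bound for independent variables in $[0,1]$, the inequality

$$\sum_{i\le m}u(Y_i)1\{Y_i\in E_{j,r}\}\ge\frac{(1-\eta)^2m\bar u}{M2^j}\tag{A.2}$$

fails with probability at most $\exp\{-\eta^2(1-\eta)\bar u\,m^\eta/(2M)\}$. There are at most $2Mm$ such pairs $(j,r)$. By the Borel–Cantelli lemma, almost surely (A.2) holds for all of them once $m$ is large.

For every $z$, the set where $v_j(\cdot-z)=2^j$ contains at least $M-1$ of the sets $E_{j,r}$. Hence, simultaneously for all $z$ and all $j$ in the stated range,

$$\sum_{i\le m}u(Y_i)\,v_j(Y_i-z)\ge(1-\eta)^3m\bar u .$$

Take $m=n'$ and $z=\theta\pm\phi$, and sum over $\max(j_0,k)\le j\le(1-\eta)\log_2n'$. All other terms of $\int u\,dW$, including those of the added points, are nonnegative. Since $k\le k_n=o(\log n)$, the lower limit in (b) is at least $(1-\eta)^4(1-\varepsilon)\bar u$. Let $\eta\to0$ along a sequence. □
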